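# A Sharp Count of Exponentially Large Stiffness Eigenvalues on Warped Nodal Triangles, and Over-Solving in the Conjugate Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the stopping criterion of Guo, de Sturler, and Warburton can be efficient uniformly in the polynomial degree $N$ on nodal triangles. Firstly, for unisolvent nodes obtained by an injective analytic warp of the equispaced lattice, we prove that the spectrum of the stiffness matrix splits as $N\to\infty$. A fraction $\theta$ of the eigenvalues is exponentially large and a fraction $1-\theta$ is bounded, where $\theta$ is an explicit integral. Every such warp has $\theta\ge\theta_*=0.0372\ldots$, and this constant is sharp. For Warp & Blend nodes we show that a positive fraction is exponentially large. Secondly, we prove that for these nodes the criterion requires at least $cN$ preconditioned conjugate gradient iterations where a bounded number suffices. This holds with high probability on a fixed mesh, for piecewise polynomial data and a randomly directed initial error comparable to the discretization error. It covers every preconditioner with bounded condition number whose worst-case convergence is at most geometric over a number of steps proportional to $N$.

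**Key words.** stopping criteria, high-order finite elements, conjugate gradient algorithm, interpolation nodes, eigenvalue distribution

**MSC codes.** 65N30, 65F10, 65D05

## 1. Introduction

An iterative solver for a finite element system has done its work once the algebraic error is somewhat below the discretization error. A stopping criterion is reliable if it does not stop much before that point, and efficient if it does not stop much after it. For high-order methods, both properties should hold uniformly in the degree $N$.

Many criteria estimate the energy norm of the algebraic error [2, 15], since the Euclidean norm of the residual can be misleading for ill-conditioned matrices [8]. Guo, de Sturler, and Warburton [10] proposed a cheap alternative. They split the residual into an element part and a jump part, and stop when its Euclidean norm is small relative to the norms of the parts. Their efficiency analysis treats quadrilaterals with Gauss–Legendre–Lobatto (GLL) nodes and uses the bound $\lambda_{\max}(\mathbf A)\le CN$ for the stiffness matrix. Their computations on triangles use Warp & Blend nodes [22]. For these nodes they check the bounds on the smallest eigenvalues numerically [10, Remark A.2]. The accompanying plot also shows the largest eigenvalues rising quickly. This raises two questions: how much of the spectrum is affected, and can the conjugate gradient algorithm (CG) remove the affected components early?

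Earlier work on nodal bases concerns extreme quantities or node densities. Exponential growth of the Lebesgue constant is classical for equispaced nodes; see [3] for the triangle and [20] for related univariate rates. Isaac [12] reported rapid numerical growth of condition numbers for several explicit families. He suggested that lattice-like nodes cannot match optimized ones. Subexponential Lebesgue constants require the nodes to follow the pluripotential equilibrium measure [5]. Related density conditions, and the nonexistence of orthogonal bases of reproducing kernels on the ball, are proved in [1]. These results do not count eigenvalues, and density conditions do not restrict a warp that has the correct density.

We answer both questions. Firstly, for injective analytic warps we find the exact limiting fraction $\theta$ of exponentially large eigenvalues of the stiffness and mass matrices (Theorem 3.2). We then minimize over all warps (Theorem 3.3). The infimum is

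$$
\theta_*=\frac{6\psi_*}{\pi}-\sqrt3\tan\psi_*=0.0372\ldots,\qquad \psi_*=\arccos\sqrt{\pi/\sqrt{12}}. \tag{1.1}
$$

This is the fraction of a disk that lies outside the concentric regular hexagon of the same area. The mechanism is the aliasing of lattice sampling [18], and the counting adapts Landau's trace method [13].

Secondly, we show that CG with a random initial error is unlikely to make any prescribed component of the error much smaller than its worst-case convergence allows (Lemma A.6). Under the assumptions listed in the abstract, the criterion of [10] therefore rejects the first $cN$ iterates, for every tolerance $\tau\le1/2$ (Theorem 3.6). These results are asymptotic. They do not conflict with the good performance reported in [10] for $N\le8$.

Section 2 introduces the criterion and the node families, and section 3 contains the theorems. Section 4 applies them to standard nodes, and section 5 concludes. The supporting lemmas are proved in the appendices.

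We write $\|\cdot\|_D$ for the $L^2(D)$ norm, $\|\cdot\|$ for the Euclidean norm of a coefficient vector, $\|\cdot\|_F$ for the Frobenius norm, and $|D|$ for area.

## 2. Formulation

Let $\Omega\subset\mathbb R^2$ be a Lipschitz polygon, and let $u\in H_0^1(\Omega)$ solve $-\Delta u=f$. The meshes $\mathcal T_h$ are conforming, shape regular, quasi-uniform triangulations with fixed constants. Let $\mathcal V_{h,N}\subset H^1_0(\Omega)$ be the continuous piecewise polynomials of degree $N$, with Lagrange basis $\phi_1,\dots,\phi_{N_s}$. The stiffness and mass matrices are $\mathbf A$ and $\mathbf M$. The coefficients of the Galerkin solution $u_h$ solve $\mathbf A\mathbf x=\mathbf b$. We put $\|v\|_E=\|\nabla v\|_\Omega$.

### 2.1. The stopping criterion and the conjugate gradient algorithm

For $w_h\in\mathcal V_{h,N}$, integration by parts splits the residual as $\mathbf r(w_h)=\mathbf R(w_h)+\mathbf F(w_h)$, where

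$$
\mathbf R_n=\sum_{K\in\mathcal T_h}(\phi_n,f+\Delta w_h)_K,\qquad \mathbf F_n=-\sum_{\ell}(\phi_n,[\partial_{\mathbf n}w_h])_\ell .
$$

Here $\ell$ runs over interior edges and $[\partial_{\mathbf n}w_h]$ is the jump of the normal derivative. The criterion of [10] is

$$
\|\mathbf r(w_h)\|\le\tau\,\eta_{\rm RF}(w_h),\qquad \eta_{\rm RF}=\|\mathbf R\|+\|\mathbf F\|,\qquad 0<\tau\le\tfrac12 . \tag{2.1}
$$

It is meant to imitate the ideal condition

$$
\|u_h-w_h\|_E\le\tau\|u-w_h\|_E. \tag{2.2}
$$

We run CG in exact arithmetic with a symmetric positive definite preconditioner $\mathbf B\approx\mathbf A^{-1}$. Its iterates are $\mathbf x_k$, with corresponding functions $u_h^k$. Put $\mathbf S=\mathbf A^{1/2}\mathbf B\mathbf A^{1/2}$ and $\mathbf e_k=\mathbf A^{1/2}(\mathbf x-\mathbf x_k)$. Then

$$
\mathbf e_k=p_k(\mathbf S)\mathbf e_0,\qquad \|\mathbf e_k\|=\|u_h-u_h^k\|_E,\qquad \mathbf r(u_h^k)=\mathbf A^{1/2}\mathbf e_k, \tag{2.3}
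$$

where $p_k$ minimizes $\|p(\mathbf S)\mathbf e_0\|$ subject to $\deg p\le k$ and $p(0)=1$. The worst-case convergence factor is

$$
\mu_k=\min_{\deg p\le k,\ p(0)=1}\ \max_{\lambda\in\operatorname{spec}\mathbf S}|p(\lambda)| .
$$

### 2.2. Warped node families

The reference triangle is $T=\{x\in\mathbb R^2:x_0,x_1,x_2\ge0\}$, where $x_0=1-x_1-x_2$. Its interior is $T^\circ$, and $b(x)=x_0x_1x_2$. Each edge carries the $N+1$ GLL nodes. The other $N_b=(N-1)(N-2)/2$ nodes $X_m$ are indexed by the $m\in\mathbb Z^2$ with $m/N\in T^\circ$. Their Lagrange functions span $b\,\mathbb P_{N-3}$. Throughout, $N$ ranges over degrees for which the nodes are unisolvent.

**Definition 2.1.** Let $U\subset T^\circ$ be open. Let $\Phi:U\to T^\circ$ be injective and real analytic, with $\det D\Phi\ne0$. The nodes are *warped by $\Phi$ on $U$* if every compact $Y\subset U$ has a neighborhood in $\mathbb C^2$ on which, for large $N$, there are holomorphic maps $\Phi_N$ such that

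- $\Phi_N$ is real at real points and converges uniformly to $\Phi$;
- $X_m=\Phi_N(m/N)$ whenever $m/N\in Y$.

If $|U|=|T|=1/2$, we call the family a *warped lattice*.

For a vector $v\in\mathbb R^2$, put $v_0=-v_1-v_2$ and $|v|_x=(\sum_{i=0}^2v_i^2/x_i)^{1/2}$. For $y\in U$, define a norm and an ellipse by

$$
\beta_y(v)=|D\Phi(y)v|_{\Phi(y)},\qquad \Sigma(y)=\{\xi\in\mathbb R^2:\ 2\pi\,\xi\cdot v\le\beta_y(v)\text{ for all }v\}.
$$

The quadratic form $|\cdot|_x^2$ has determinant $1/b(x)$. With Dirichlet's integral, this gives

$$
|\Sigma(y)|=\omega(\Phi(y))\,|\det D\Phi(y)|,\qquad \omega=\frac1{4\pi\sqrt b},\qquad \int_T\omega\,dx=\frac12 . \tag{2.4}
$$

Let $\operatorname{cov}(\Sigma)=|(\Sigma+\mathbb Z^2)\cap[0,1)^2|$, and define

$$
\theta=2\int_U\big(1-\operatorname{cov}(\Sigma(y))\big)\,dy. \tag{2.5}
$$

Informally, $\Sigma(y)$ contains the frequencies that a bounded polynomial of degree $N$ can have as a function of the index $m\approx Ny$. Thus $\theta$ is the fraction of lattice frequencies that are missing. Since $|\operatorname{cov}(\Sigma)-\operatorname{cov}(\Sigma')|\le|\Sigma\triangle\Sigma'|$, the function $\operatorname{cov}(t\Sigma(y))$ is continuous in $(t,y)$.

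## 3. Large eigenvalues and efficiency of the criterion

The lemmas cited in this section are in Appendix A. We work under the following assumption.

**Assumption 3.1.** The nodes are warped by $\Phi$ on an open set $U$, and $\theta$ is given by (2.5).

### 3.1. The fraction of large eigenvalues

We begin with the counting theorem.

**Theorem 3.2.** *Under Assumption 3.1, let $\mathbf G$ be $\mathbf A$ or $N^2h^{-2}\mathbf M$. For every $\varepsilon>0$ there are $c,C,N_0>0$, independent of $h$, such that for $N\ge N_0$:*

1. *at least $(\theta-\varepsilon)N_s$ eigenvalues of $\mathbf G$ exceed $e^{cN}$;*
2. *at least $(2|U|-\theta-\varepsilon)N_s$ eigenvalues of $\mathbf G$ are at most $C$.*

*For a warped lattice, these two groups contain all but $2\varepsilon N_s$ eigenvalues.*

*Proof.* Let $\widehat{\mathbf G}$ be the stiffness matrix, or $N^2$ times the mass matrix, of the $N_b$ interior Lagrange functions on $T$. The element-interior nodes define a block diagonal principal submatrix of $\mathbf G$ whose blocks are uniformly spectrally equivalent to $\widehat{\mathbf G}$. These nodes form a fraction at least $N_b/(N_b+3N)$ of all nodes. By eigenvalue interlacing, it suffices to prove both claims for $\widehat{\mathbf G}$, with $N_b$ in place of $N_s$.

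Fix $\delta\in(0,1)$ and a finite union $Y\subset U$ of closed squares. Put $\mathcal J=\{m:m/N\in Y\}$.

*Large eigenvalues.* For $m\in\mathcal J$, let

$$
\Xi_m=[0,1)^2\setminus\big((1+\delta)\Sigma(m/N)+\mathbb Z^2\big).
$$

Using the window $W_N$ of Lemma A.2, define an $N_b\times N_b$ matrix by

$$
\mathbf H_{m,m+j}=W_N(j)\int_{\Xi_m}e^{-2\pi\mathrm i\,\xi\cdot j}\,d\xi\qquad(m\in\mathcal J),
$$

with all other rows zero. Since $0\le W_N\le W_N(0)=1$, Parseval's identity gives

$$
\|\mathbf H\|_F^2\le\sum_{m\in\mathcal J}|\Xi_m|=\operatorname{tr}\mathbf H .
$$

Let $p\in b\,\mathbb P_{N-3}$ have nodal vector $\mathbf z$. We apply Lemma A.2 to each row, followed by the inverse estimate $\|p\|_{L^\infty(T)}\le CN^2\|p\|_T$ [19] and Friedrichs' inequality. For some $c>0$ and all large $N$, this gives

$$
\|\mathbf H\mathbf z\|\le e^{-2cN}(\mathbf z^*\widehat{\mathbf G}\mathbf z)^{1/2}.
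$$

Let $\mathbf P$ be the spectral projector of $\widehat{\mathbf G}$ for the eigenvalues above $e^{2cN}$. Then $\|\mathbf H(\mathbf I-\mathbf P)\|_F\le\sqrt{N_b}\,e^{-cN}$, and Lemma A.1 yields

$$
\operatorname{rank}\mathbf P\ge\sum_{m\in\mathcal J}|\Xi_m|-2N_be^{-cN}.
$$

Divided by $N_b\sim N^2/2$, the right side tends to $2\int_Y(1-\operatorname{cov}((1+\delta)\Sigma(y)))\,dy$. This is arbitrarily close to $\theta$ when $\delta$ and $|U\setminus Y|$ are small.

*Bounded eigenvalues.* Take the polynomials $q_m$ of Lemma A.4, and let $a_m=\operatorname{cov}((1-\delta)^2\Sigma(m/N))$. Let $\mathbf Z$ have the nodal vectors of the $q_m$, $m\in\mathcal J$, as columns. Now let $\mathbf H$ be the square matrix formed by the rows of $\mathbf Z$ in $\mathcal J$. That lemma gives

$$
\operatorname{tr}\mathbf H=\sum a_m+o(N^2),\qquad \|\mathbf H\|_F^2\le\sum a_m+o(N^2),\qquad \operatorname{tr}(\mathbf Z^*\widehat{\mathbf G}\mathbf Z)\le C_1N_b .
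$$

Let $\mathbf P$ be the spectral projector for the eigenvalues at most $\Lambda$. Then $\|(\mathbf I-\mathbf P)\mathbf Z\|_F^2\le C_1N_b/\Lambda$. Apply Lemma A.1 to the rows in $\mathcal J$ of $\mathbf Z=\mathbf P\mathbf Z+(\mathbf I-\mathbf P)\mathbf Z$. We obtain

$$
\liminf_{N\to\infty}\frac{\operatorname{rank}\mathbf P}{N_b}\ge2\int_Y\operatorname{cov}\big((1-\delta)^2\Sigma(y)\big)\,dy-2\sqrt{C_1/\Lambda}.
$$

Choosing first $\delta$ and $Y$, and then $\Lambda$, brings the right side arbitrarily close to $2|U|-\theta$. ∎

For the mass matrix, the second claim has the scaling $h^2/N^2$ that holds for all eigenvalues on quadrilaterals [10, Lemma A.1]. The theorem identifies the fraction of the spectrum on which that bound survives.

### 3.2. The best possible warp

The next theorem determines how much can be gained by changing the warp.

**Theorem 3.3.** *Every warped lattice has $\theta\ge\theta_*$, with $\theta_*$ as in (1.1). For every $\varepsilon>0$ there is a warped lattice with $\theta<\theta_*+\varepsilon$. It can be chosen unisolvent for all $N$, with $\Phi$ a polynomial diffeomorphism of $T$.*

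*Proof.* Injectivity and (2.4) give $2\int_U|\Sigma(y)|\,dy\le1$. Integrating the inequality of Lemma A.5 over $U$, we find

$$
1-\theta\le\sqrt3\tan\psi_*+1-\frac{6\psi_*}{\pi}=1-\theta_* .
$$

For sharpness, let $\Sigma_*$ be the extremal ellipse of that lemma. For $x\in T^\circ$, choose a matrix $L(x)$ of positive determinant such that

$$
\{\xi:\ 2\pi\,\xi\cdot v\le|L(x)v|_x\text{ for all }v\}=\Sigma_* .
$$

Since $|\Sigma_*|=1$, we have $\det L(x)=1/\omega(x)$. Given a small $\delta>0$, choose finitely many disjoint closed squares $Q_j\subset T^\circ$, with centers $z_j$, such that

$$
|v|_x\ge(1-\delta)|v|_{z_j}\ \text{ for }x\in Q_j,\qquad \tfrac12-\delta<\sum_j\omega(z_j)|Q_j|<\tfrac12 .
$$

As $t\to0$, the square $Q_j$ contains $(1-o(1))\,\omega(z_j)|Q_j|\,t^{-2}$ nonoverlapping translates of $L(z_j)[0,t]^2$. The set $T^\circ$ contains $(\frac12-o(1))\,t^{-2}$ nonoverlapping translates of $[0,t]^2$. For small $t$, we can therefore assign a different small square to each parallelogram, and map it onto the parallelogram with derivative $L(z_j)$.

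Restrict these maps to smoothly bounded closed convex sets in the interiors of the small squares, of total area greater than $\frac12-2\delta$. The disk theorem [17] states that two orientation-preserving embeddings of a closed disk in a connected oriented surface differ by a compactly supported diffeomorphism. We apply it successively, each time in the complement of the disks already placed. This extends our maps to a diffeomorphism $\Psi$ of $T$ that is the identity near $\partial T$. On the chosen sets, the ellipse of $\Psi$ contains $(1-\delta)\Sigma_*$. Hence the integral (2.5) for $\Psi$ satisfies

$$
1-\theta\ge(1-4\delta)(1-\theta_*-2\delta).
$$

Approximate the smooth map $(\Psi-\mathrm{id})/b$ in $C^1(T)$ by a polynomial map $q$, and set $\Phi=\mathrm{id}+bq$. For a close enough approximation, $\Phi$ is an embedding that fixes $\partial T$, so it is a diffeomorphism of $T$. By dominated convergence, its value of $\theta$ is arbitrarily close to that of $\Psi$.

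Finally, take $\Phi_N=(1-t_N)\Phi+t_N\,\mathrm{id}$. The interpolation determinant is a polynomial in $t_N$. It is nonzero at $t_N=1$, where the interior nodes are equispaced. We can thus choose $t_N\to0$ so that all the node sets are unisolvent. ∎

### 3.3. Efficiency of the criterion

For data without oscillation, the efficiency estimate stated for quadrilaterals in [10, Theorem 3.3] has the form

$$
\|u_h-w_h\|_E\le\nu\|u-w_h\|_E\quad\Longrightarrow\quad\|\mathbf r(w_h)\|\le C_N\frac{\nu}{\sqrt{1-\nu^2}}\,\eta_{\rm RF}(u_h), \tag{3.1}
$$

with $C_N=CN^{3/2}$. No subexponential factor is possible on warped triangles.

**Corollary 3.4.** *Under Assumption 3.1, suppose $\theta>0$. There is $c>0$ such that the following holds for all large $N$, all meshes, and all $\nu\in(0,1)$. If $f$ is piecewise polynomial of degree at most $N-1$, $u\ne u_h$, and (3.1) holds for every $w_h$, then $C_N\ge e^{cN}$.*

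*Proof.* Let the coefficients of $u_h-w_h$ form an eigenvector for $\lambda_{\max}(\mathbf A)$, scaled to give equality in the hypothesis of (3.1). By Galerkin orthogonality,

$$
\|\mathbf r(w_h)\|=\lambda_{\max}(\mathbf A)^{1/2}\frac{\nu}{\sqrt{1-\nu^2}}\|u-u_h\|_E .
$$

Lemma A.7 gives $\eta_{\rm RF}(u_h)=2\|\mathbf F(u_h)\|\le CN^2\|u-u_h\|_E$. The claim follows from Theorem 3.2. ∎

The corollary uses a special error. To treat actual iterates, we must exclude preconditioners such as $\mathbf B=\mathbf A^{-1}$ that act as direct solvers.

**Assumption 3.5.** There are $\kappa>1$, $\mu\in(0,1)$, and $\gamma>0$, independent of $N$, such that $\operatorname{spec}(\mathbf B\mathbf A)\subset[1/\kappa,1]$ and $\mu_k\ge\mu^k$ for $k\le\gamma N$.

The upper endpoint $1$ is a normalization. The condition on $\mu_k$ holds if the spectrum contains $\lfloor\gamma N\rfloor+1$ points with gaps at least $d/N$. Indeed, $k+1$ of them then have gaps at least $\gamma d/(2k)$, and Lagrange's formula for $p(0)$ gives $\mu_k\ge(\gamma d/(4e))^k$. Nothing is assumed about eigenvectors or multiplicities.

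**Theorem 3.6.** *Suppose Assumptions 3.1 and 3.5 hold with $\theta>0$. Fix a mesh and a number $L\ge1$. Let $f$ be piecewise polynomial of degree at most $N-1$, with $u\ne u_h$. Let $\mathbf e_0$ be uniformly distributed on the sphere of radius $L\|u-u_h\|_E$.*

1. *The ideal condition (2.2) holds for all $k\ge\frac12\sqrt\kappa\,\log(2L/\tau)$.*
2. *There is $c>0$, independent of $\tau$ and $f$, such that for large $N$, with probability at least $1-C/N_s$, criterion (2.1) fails at every iterate $u_h^k$ with $k\le cN$.*

*Proof.* The first claim follows from the classical bound $\|\mathbf e_k\|\le2e^{-2k/\sqrt\kappa}\|\mathbf e_0\|$.

Since $\|\mathbf R\|\le\|\mathbf r\|+\|\mathbf F\|$ and $\tau\le1/2$, criterion (2.1) implies $\|\mathbf r\|\le2\|\mathbf F\|$. We also have $\|u-u_h^k\|_E\le\sqrt2\,\|\mathbf e_0\|$. By Lemma A.7, an accepted iterate therefore satisfies

$$
\|\mathbf r(u_h^k)\|\le CN^2\|\mathbf e_0\|. \tag{3.2}
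$$

By Theorem 3.2, $\mathbf A$ has a unit eigenvector $\mathbf v$ with eigenvalue at least $e^{c_0N}$, for some $c_0>0$. Put

$$
c=\min\Big\{\gamma,\frac{c_0}{8\log(\kappa/\mu)}\Big\},\qquad k_0=\lfloor cN\rfloor .
$$

By (2.3) and Lemma A.6, with probability at least $1-C/N_s$, all $k\le k_0$ satisfy

$$
\|\mathbf r(u_h^k)\|\ge e^{c_0N/2}|\mathbf v^T\mathbf e_k|\ge\frac{e^{c_0N/2}}{\kappa N_s^{20}}\Big(\frac\mu\kappa\Big)^{2k_0}\|\mathbf e_0\|\ge\frac{e^{c_0N/4}}{\kappa N_s^{20}}\|\mathbf e_0\| .
$$

Since $N_s=O(N^2)$, this excludes (3.2) for large $N$. ∎

On this event, the algebraic error at termination is exponentially smaller in $N$ than the discretization error.

**Remark 3.7.** By Lemma A.7, criterion (2.1) holds once

$$
\big(\lambda_{\max}(\mathbf A)^{1/2}+CN\big)\|\mathbf e_k\|\le\tfrac\tau2\,\eta_{\rm RF}(u_h).
$$

Fix $\tau$, and suppose $\eta_{\rm RF}(u_h)\ge N^{-s}\|u-u_h\|_E$ for some fixed $s$. The criterion then stops within $O(N)$ steps if $\lambda_{\max}(\mathbf A)\le e^{CN}$, so the order in Theorem 3.6 is exact in that case. On GLL quadrilaterals, the same argument gives $O(\log N)$ steps.

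The lower bound on $\eta_{\rm RF}(u_h)$ is a real restriction, and (3.1) needs such a restriction even on quadrilaterals. On an $n\times n$ mesh of a square, the discontinuous $\mathbb Q_{N-1}$ space has dimension $N^2n^2>N_s$. It therefore contains some $f\ne0$ orthogonal to $\mathcal V_{h,N}$. For this load, $u_h=0$ and $\eta_{\rm RF}(u_h)=0$, while $u\ne0$.

## 4. Examples

Let $t_0<\dots<t_N$ be the GLL points on $[-1,1]$, and let $r_j=-1+2j/N$. Let $I_N$ be the polynomial of degree at most $N$ with $I_N(r_j)=t_j$. The analytic properties of these points that we need are in Lemma B.1. Maps are written in barycentric coordinates.

### 4.1. Warp & Blend nodes

The construction in [22], with blending parameter $\alpha$, is

$$
\Phi_{N,i}(y)=y_i+2\sum_{j\ne i}y_iy_j\,(1+\alpha^2y_{3-i-j}^2)\,w_N(y_i-y_j),\qquad w_N(r)=\frac{I_N(r)-r}{1-r^2}.
$$

Assume that $\alpha$ is fixed for large $N$, with $|\alpha|\le2$. The implementation in [11] uses $\alpha=5/3$ for $N\ge16$.

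By Lemma B.1, $w_N(r)\to(\sin(\pi r/2)-r)/(1-r^2)$ on a complex neighborhood of $0$. Hence $\Phi_N$ converges near the centroid $y^*$. The limit fixes $y^*$, and

$$
D\Phi(y^*)=s\mathbf I,\qquad 1<s=1+\tfrac23\big(1+\tfrac{\alpha^2}9\big)\big(\tfrac\pi2-1\big)<1.55 .
$$

By (2.4), $|\Sigma(y^*)|=s^2\sqrt{27}/(4\pi)<1$. Assumption 3.1 therefore holds with $\theta>0$ on a small disk about $y^*$. A positive fraction of the eigenvalues is exponentially large, and Corollary 3.4 and Theorem 3.6 apply. We have not verified global injectivity of the limit map, so we do not claim the fraction $\theta_*$ for these nodes.

### 4.2. The Lobatto grid of Blyth and Pozrikidis

The interior nodes of [6] are given by

$$
\Phi_{N,i}(y)=\frac13\Big(1+3G_N(y_i)-\sum_jG_N(y_j)\Big),\qquad G_N(t)=\frac{1+g_N(2t-1)}2,
$$

with $g_N$ from Lemma B.1. The limit of $G_N$ is $G(t)=\sin^2(\pi t/2)$. For distinct $y,y'\in T^\circ$ and for $v\ne0$,

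$$
\sum_i(\Phi_i(y)-\Phi_i(y'))(y_i-y_i')=\sum_i(G(y_i)-G(y_i'))(y_i-y_i')>0,
$$

$$
\sum_iv_i\,(D\Phi(y)v)_i=\sum_iG'(y_i)v_i^2>0 .
$$

Thus $\Phi$ is injective with invertible derivative. Moreover, $G(y_i)+G(y_j)<G(y_i)+G(1-y_i)=1$ for $i\ne j$, so $\Phi(T^\circ)\subset T^\circ$. These nodes form a warped lattice. For large $N$, more than $3.7\%$ of their stiffness eigenvalues are exponentially large.

## 5. Conclusion

For warped lattices on the triangle, we have found the limiting fraction of exponentially large stiffness and mass eigenvalues. No warp reduces this fraction below $\theta_*$. The polynomial eigenvalue bounds behind the efficiency analysis of [10] therefore do not extend to these elements, nor to Warp & Blend elements. Under the assumptions of Theorem 3.6, a preconditioner with bounded condition number does not prevent over-solving, because the difficulty lies in the norm used to measure the residual.

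Our proofs give no useful value for the exponential rate, so they do not locate the degree at which the effect begins to matter. Explicit rates and the sharp fraction on tetrahedra are natural next questions.

## Appendix A. Supporting lemmas

### A.1. A rank inequality

**Lemma A.1.** *If $\mathbf H=\mathbf H_1+\mathbf H_2$ is a square matrix of order at most $n$, then*

$$
\operatorname{rank}\mathbf H_1\ge2|\operatorname{tr}\mathbf H|-\|\mathbf H\|_F^2-2\sqrt n\,\|\mathbf H_2\|_F .
$$

*Proof.* Let $\mathbf P$ be the orthogonal projector onto the range of $\mathbf H_1$, of rank $r$. Then $\operatorname{tr}\mathbf H=\operatorname{tr}(\mathbf P\mathbf H)+\operatorname{tr}((\mathbf I-\mathbf P)\mathbf H_2)$. Hence

$$
|\operatorname{tr}\mathbf H|\le\sqrt r\,\|\mathbf H\|_F+\sqrt n\,\|\mathbf H_2\|_F\le\tfrac12(r+\|\mathbf H\|_F^2)+\sqrt n\,\|\mathbf H_2\|_F .\qquad∎
$$

### A.2. Frequencies outside the ellipse

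In this subsection and the next, Assumption 3.1 holds, $Y\subset U$ is compact, $0<\delta<1$, and $\mathcal J=\{m:m/N\in Y\}$. We use Definition 2.1 on a compact neighborhood of $Y$. By Cauchy's estimates, the derivatives of $\Phi_N$ also converge there.

Baran's formula for the extremal function of the simplex [4] gives, for $p\in\mathbb P_N$ and $z\in\mathbb C^2$,

$$
|p(z)|\le\|p\|_{L^\infty(T)}\exp\big(N\operatorname{arccosh}(|z_0|+|z_1|+|z_2|)\big).
$$

For $z=x+\mathrm iv$ with $x\in T^\circ$, we have $\sum|z_i|\le1+|v|_x^2/2\le\cosh|v|_x$. Therefore

$$
|p(x+\mathrm iv)|\le e^{N|v|_x}\|p\|_{L^\infty(T)}. \tag{A.1}
$$

Fix a smooth function $0\le\chi\le1$ on $\mathbb R^2$ that equals $1$ for $|t|\le2$ and vanishes for $|t|\ge3$.

**Lemma A.2.** *There are $\rho,c>0$ such that the window $W_N(j)=\chi(j/(\rho N))\,e^{-|j|^2/N}$ satisfies*

$$
\Big|\sum_{j\in\mathbb Z^2}W_N(j)\,e^{-2\pi\mathrm i\,\xi\cdot j}\,p(X_{m+j})\Big|\le e^{-cN}\|p\|_{L^\infty(T)}
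$$

*for all large $N$, all $m\in\mathcal J$, all $p\in\mathbb P_N$, and all $\xi\notin(1+\delta)\Sigma(m/N)+\mathbb Z^2$.*

*Proof.* Normalize $\|p\|_{L^\infty(T)}=1$, and put $y=m/N$ and $g(t)=p(\Phi_N(y+t))$. Let $d>0$ be $\delta$ times the minimum of $\beta_{y'}(v)$ over $y'\in Y$ and $|v|=1$.

Take real $t$, $s$, $v$ with $|t|\le4\rho$, $|s|\le\rho$, and $|v|=1$. Since $\Phi_N$ is real at real points, the real and imaginary parts of $\Phi_N(y+t+\mathrm isv)$ are

$$
\Phi(y)+O(\rho)+o(1)\qquad\text{and}\qquad s\big(D\Phi(y)v+O(\rho)+o(1)\big).
$$

For a sufficiently small $\rho\le d/4$ and large $N$, (A.1) gives

$$
|g(t+\mathrm isv)|\le\exp\big(N|s|(\beta_y(v)+d/2)\big). \tag{A.2}
$$

Put $G(t)=\chi(t/\rho)\,e^{-Nt\cdot t}g(t)$. By Poisson summation, the sum in the lemma equals

$$
N^2\sum_{\zeta\in\xi+\mathbb Z^2}I(\zeta),\qquad I(\zeta)=\int_{\mathbb R^2} G(t)\,e^{-2\pi\mathrm iN\zeta\cdot t}\,dt .
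$$

Each $\zeta$ lies outside $(1+\delta)\Sigma(y)$. So there is a unit vector $v$ with $2\pi\,\zeta\cdot v\ge\beta_y(v)+d$. Let $Q$ be the square of side $2\rho$ centered at $0$ with one side parallel to $v$. Outside $Q$ we have $|G|\le e^{-N\rho^2}$, and on $Q$ the cutoff equals $1$.

On each segment of $Q$ parallel to $v$, shift the contour by $-\mathrm i\rho v$. At $t-\mathrm isv$ with $0\le s\le\rho$, (A.2) bounds the integrand by

$$
\exp\big(N(-|t|^2+s^2-sd/2)\big)\le\exp\big(-N(|t|^2+s\rho)\big).
$$

This is at most $e^{-N\rho^2}$ on the shifted segment, where $s=\rho$, and on the connecting segments, where $|t|\ge\rho$. Hence $|I(\zeta)|\le Ce^{-N\rho^2}$.

By (A.2) and Cauchy's estimates at radius $1/N$, the fourth derivatives of $G$ are $O(N^4)$. Integration by parts then gives $|I(\zeta)|\le C|\zeta|^{-4}$. Use the first bound for $|\zeta|\le e^{N\rho^2/4}$ and the second for the other terms. The sum in the lemma is at most $CN^2e^{-N\rho^2/2}$. ∎

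**Remark A.3.** Suppose the maps $\Phi_N$ are only smooth and converge in $C^\infty$ on compact sets. The proof above applies to the Taylor polynomial of $\Phi_N$ at $y$ of any fixed degree $l\geq 1$. By Markov's inequality, this replacement changes the sum by at most

$$
CN^2\sum_je^{-|j|^2/N}|j/N|^{l+1}\le CN^{3-(l+1)/2}.
$$

Lemma A.4 uses only two derivatives. Thus Theorem 3.2 holds for smooth warps, with the same $\theta$, when $e^{cN}$ is replaced by any fixed power of $N$.

### A.3. Frequencies inside the ellipse

**Lemma A.4.** *Put $a_m=\operatorname{cov}((1-\delta)^2\Sigma(m/N))$. For large $N$ there are complex polynomials $q_m\in b\,\mathbb P_{N-3}$ such that, uniformly in $m\in\mathcal J$,*

$$
q_m(X_m)=a_m+o(1),\qquad\sum_{n\in\mathcal J}|q_m(X_n)|^2\le a_m+o(1),\qquad N^2\|q_m\|_T^2+\|\nabla q_m\|_T^2\le C .
$$

*Proof.* Put $y=m/N$, $x^*=X_m$, and $d=\lfloor(1-\delta)N\rfloor$. The vector $s^*=(\sqrt{x_i^*})_{i=0}^2$ has unit length. Define an isomorphism $J:\mathbb R^2\to(s^*)^\perp$ by

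$$
(Jv)_i=(D\Phi_N(y)v)_i/s_i^* .
$$

Then $|Jv|=(1+o(1))\beta_y(v)$. For $\xi\in(1-\delta)^2\Sigma(y)$, define $w\in(s^*)^\perp$ by $w\cdot Jv=2\pi(N/d)\,\xi\cdot v$ for all $v$. For large $N$, we have $|w|\le1-\delta/2$. Set

$$
P_\xi(x)=\frac12\sum_{\sigma\in\{\pm1\}^3}\Big(\sum_{i=0}^2\sigma_i\sqrt{x_i}\,(s_i^*+\mathrm iw_i)\Big)^{2d}.
$$

Odd powers of each $\sqrt{x_i}$ cancel, so $P_\xi\in\mathbb P_d$. Every unit vector $s\in\mathbb R^3$ satisfies

$$
|s\cdot(s^*+\mathrm iw)|^2\le1-(1-|w|^2)\big(1-(s\cdot s^*)^2\big). \tag{A.3}
$$

In particular, $|P_\xi|\le4$ on $T$.

Fix $j\in\mathbb Z^2$. At $x=X_{m+j}$, we have $(\sqrt{x_i})_i=s^*+Jj/(2N)+O(N^{-2})$. The two constant sign patterns together contribute $e^{2\pi\mathrm i\,\xi\cdot j}+O(1/N)$ to $P_\xi$. For the other patterns, $|s\cdot s^*|=|1-2x_i^*|+O(1/N)$ for some $i$. This is bounded away from $1$, so these terms are exponentially small by (A.3). Thus, uniformly in $m$ and $\xi$,

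$$
P_\xi(X_{m+j})=e^{2\pi\mathrm i\,\xi\cdot j}+o(1). \tag{A.4}
$$

Choose an odd integer $l\sim\delta N/5$. Define a polynomial of degree $l-1$ by $D_l(\sin\varphi)=\sin(l\varphi)/(l\sin\varphi)$. It satisfies $D_l(0)=1$ and $|D_l(t)|\le\min\{1,1/(l|t|)\}$ on $[-1,1]$.

Choose a measurable set $\Xi\subset(1-\delta)^2\Sigma(y)$ with one point from each class modulo $\mathbb Z^2$ that meets this ellipse. Then $|\Xi|=a_m$. Define $q_m=b\tilde q$, where

$$
\tilde q(x)=\frac{D_l(x_1-x_1^*)^2\,D_l(x_2-x_2^*)^2}{b(x^*)}\int_\Xi P_\xi(x)\,d\xi .
$$

The degree of $q_m$ is at most $d+4l+3\le N$. On $T$,

$$
|\tilde q(x)|\le C\min\{1,(N|x-x^*|)^{-2}\}, \tag{A.5}
$$

so $\|\tilde q\|_T\le C/N$. The Bernstein inequality on the triangle [7] gives $\|b\nabla q\|_T^2\le N(N+2)\|q\|_T^2$ for $q\in\mathbb P_N$. This proves the third claim. The first claim is (A.4) with $j=0$.

For fixed $R$, (A.4) and Parseval's identity give

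$$
\sum_{|j|\le R}|q_m(X_{m+j})|^2\le\sum_{j\in\mathbb Z^2}\Big|\int_\Xi e^{2\pi\mathrm i\,\xi\cdot j}\,d\xi\Big|^2+o(1)=a_m+o(1).
$$

For $n,m\in\mathcal J$, we have $|X_n-X_m|\ge c|n-m|/N$. For nearby points this follows from $C^1$ convergence and invertibility of $D\Phi$. For distant points it follows from injectivity and compactness. By (A.5), the terms with $|n-m|>R$ contribute at most $CR^{-2}$. Letting $N\to\infty$ and then $R\to\infty$ proves the second claim. ∎

### A.4. Covering by an ellipse

The next lemma is a form of Fejes Tóth's extremal property of the regular hexagon [9]. We include a direct proof.

**Lemma A.5.** *Every ellipse $\Sigma$ centered at the origin satisfies*

$$
\operatorname{cov}(\Sigma)\le\sqrt3\tan\psi_*+\Big(1-\frac{6\psi_*}\pi\Big)|\Sigma| .
$$

*There is such an ellipse $\Sigma_*$ with $|\Sigma_*|=1$ and $\operatorname{cov}(\Sigma_*)=1-\theta_*$.*

*Proof.* Put $a=\sqrt3\tan\psi_*\in(0,1)$. An area-preserving linear map takes $\Sigma$ to a disk $D$ of radius $R$. It takes $\mathbb Z^2$ to a lattice whose Voronoi cell $V$ has area $1$, and $\operatorname{cov}(\Sigma)=|D\cap V|$. The cell has at most six sides, and the perpendicular from the origin meets each side at its midpoint. So $V$ splits into at most twelve right triangles, whose angles at the origin sum to $2\pi$.

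Let $\Delta$ be such a triangle, with angle $\varphi$ at the origin and adjacent leg $t$. The derivative of $|D\cap\Delta|-a|\Delta|$ with respect to $t$ is

$$
\min\Big\{t\tan\varphi,\sqrt{(R^2-t^2)_+}\Big\}-a\,t\tan\varphi .
$$

It changes from positive to negative at $t=R\cos\psi$, where $\psi=\arctan(a\tan\varphi)$. Evaluating there gives

$$
|D\cap\Delta|-a|\Delta|\le\tfrac12R^2(\varphi-\psi).
$$

The derivative $\psi'(\varphi)=a/(\cos^2\varphi+a^2\sin^2\varphi)$ is increasing on $[0,\pi/2)$. Pad the list of angles with zeros to make twelve. Jensen's inequality then gives $\sum\psi\ge12\,\psi(\pi/6)=12\psi_*$. Hence $|D\cap V|-a\le R^2(\pi-6\psi_*)$, which is the claim.

For the hexagonal lattice and $\pi R^2=1$, all angles equal $\pi/6$ and $t^2/R^2=\pi/\sqrt{12}=\cos^2\psi_*$. Equality then holds throughout. ∎

### A.5. Components of the conjugate gradient error

**Lemma A.6.** *Let $\mathbf S$ be symmetric of order $n$, with spectrum in $[1/\kappa,1]$. Let $\mathbf v$ be a unit vector, and suppose $\mu_{k_0}>0$ for some $k_0\ge1$. If the direction of $\mathbf e_0$ is uniformly distributed, then with probability at least $1-C/n$,*

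$$
|\mathbf v^T\mathbf e_k|\ge n^{-20}\kappa^{-2k_0-1}\mu_{k_0}^2\,\|\mathbf e_0\|\qquad\text{for all }0\le k\le k_0 .
$$

*The constant $C$ is absolute.*

*Proof.* Work in an eigenbasis of $\mathbf S$, with eigenvalues $\lambda_j$. By homogeneity, we may take $\mathbf e_0=\mathbf g$ to be standard Gaussian. The event

$$
\mathcal G=\{n^{-2}\le|g_j|\le n\text{ for all }j\}
$$

has probability at least $1-2/n$. Since $\mu_{k_0}>0$, there are more than $k_0$ distinct eigenvalues. In particular, $k_0<n$.

Let $\pi_k$ be the monic orthogonal polynomials for $\langle p,q\rangle=\sum_jw_jp(\lambda_j)q(\lambda_j)$, where $w_j=\lambda_jg_j^2$. Put $h_k=\langle\pi_k,\pi_k\rangle$. The optimality conditions for CG give $p_k=\pi_k/\pi_k(0)$. The zeros of $\pi_k$ lie in $[1/\kappa,1]$, so $\kappa^{-k}\le|\pi_k(0)|\le1$. On $\mathcal G$, it follows that $h_0\le n^3$ and $h_k\ge n^{-4}\kappa^{-2k-1}\mu_k^2$. Therefore

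$$
\frac{h_k}{kh_0}\ge\beta:=n^{-8}\kappa^{-2k_0-1}\mu_{k_0}^2\qquad(1\le k\le k_0). \tag{A.6}
$$

We also use Heine's formula [21, section 2.2]. If $\Delta_J$ is the Vandermonde determinant of $(\lambda_j)_{j\in J}$, then

$$
\pi_k(t)=\frac1{Z_k}\sum_{\#J=k}\Delta_J^2\prod_{j\in J}w_j(t-\lambda_j),\qquad Z_k=\sum_{\#J=k}\Delta_J^2\prod_{j\in J}w_j . \tag{A.7}
$$

Fix an index $i$ with $|v_i|\ge n^{-1/2}$, and put $\lambda=\lambda_i$.

*Step 1: the value $\pi_k(\lambda)$ and its gradient cannot both be small.* In terms of divided differences, the Christoffel–Darboux formula reads

$$
h_{k-1}\sum_{l<k}\frac{\pi_l(\lambda)\pi_l(t)}{h_l}=\pi_k[t,\lambda]\,\pi_{k-1}(\lambda)-\pi_{k-1}[t,\lambda]\,\pi_k(\lambda).
$$

Both divided differences have modulus at most $k$ on $[0,1]$. Taking the inner product with $1$ gives

$$
h_{k-1}\le kh_0\big(|\pi_{k-1}(\lambda)|+|\pi_k(\lambda)|\big). \tag{A.8}
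$$

Let $\mathcal D=\sum_j\lambda_jw_j\,\partial/\partial w_j=\frac12\sum_j\lambda_jg_j\,\partial/\partial g_j$. For fixed $q$ of degree less than $k$, differentiating $\langle\pi_k,q\rangle=0$ gives $\langle\mathcal D\pi_k,q\rangle=-\langle\pi_k,tq\rangle$. Since $\deg\mathcal D\pi_k<k$, we obtain the familiar Toda flow identity

$$
\mathcal D\pi_k=-\frac{h_k}{h_{k-1}}\,\pi_{k-1}.
$$

By minimality of $\pi_k$, we have $h_k\le\langle t\pi_{k-1},t\pi_{k-1}\rangle\le h_{k-1}$. Multiply (A.8) by $h_k/h_{k-1}$ and use (A.6). On $\mathcal G$, this yields

$$
\beta\le|\pi_k(\lambda)|+\tfrac12n^2\max_j\big|\partial\pi_k(\lambda)/\partial g_j\big|. \tag{A.9}
$$

*Step 2: the value $\pi_k(\lambda)$ is rarely small.* Suppose that $\mathcal G$ holds and $|\pi_k(\lambda)|\le\beta n^{-5}$. By (A.9), $|\partial\pi_k(\lambda)/\partial g_j|\ge\beta n^{-2}$ for some $j$.

Fix all coordinates except $g_j$. By (A.7), $\pi_k(\lambda)$ is a ratio of affine functions of $g_j^2$ with positive denominator. It is therefore monotone on each half-line. The set of $g_j$ satisfying both of the preceding inequalities thus has length at most $4n^{-3}$. Take a union bound over $j$ and $k$. Outside an event of probability $C/n$, we obtain

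$$
|\pi_k(\lambda)|\ge\beta n^{-5}\qquad(0\le k\le k_0), \tag{A.10}
$$

where the case $k=0$ is immediate.

*Step 3: the other components rarely cancel this one.* Fix all coordinates except $g_i$. In (A.7), sets $J$ that contain $i$ contribute nothing at $t=\lambda_i$. So $Z_k\pi_k(\lambda_i)$ does not depend on $g_i$, and

$$
Z_k\,\mathbf v^T\pi_k(\mathbf S)\mathbf g=a_0+a_1g_i+a_2g_i^2,\qquad a_1=v_iZ_k\pi_k(\lambda),
$$

with coefficients independent of $g_i$.

Consider the set of $g_i\in[-n,n]$ on which this quadratic has modulus less than $n^{-5}|a_1|$. If $|a_2|\le|a_1|/(4n)$, its derivative has modulus at least $|a_1|/2$, and the set has length at most $4n^{-5}$. Otherwise, every point of the set lies within $2n^{-2}$ of one of the two complex roots, and the set has length at most $8n^{-2}$.

Take a union bound over $k$ and use (A.10). With probability at least $1-C/n$, the event $\mathcal G$ holds and, for all $k\le k_0$,

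$$
|\mathbf v^T\mathbf e_k|\ge|\mathbf v^T\pi_k(\mathbf S)\mathbf g|\ge n^{-5}|v_i|\,|\pi_k(\lambda)|\ge n^{-21/2}\beta .
$$

Since $\|\mathbf g\|\le n^{3/2}$ on $\mathcal G$, the lemma follows. ∎

### A.6. The jump vector

**Lemma A.7.** *Let $f$ be piecewise polynomial of degree at most $N-1$. With $C$ independent of $h$ and $N$, every $w_h\in\mathcal V_{h,N}$ satisfies*

$$
\|\mathbf F(w_h)-\mathbf F(u_h)\|\le CN\|u_h-w_h\|_E,\qquad\|\mathbf F(w_h)\|\le CN^2\|u-w_h\|_E .
$$

*Proof.* Let $z_h\in\mathcal V_{h,N}$ have coefficient vector $\mathbf z$. On an edge $\ell$, the integral of $z_h^2$ is at most its GLL quadrature sum, whose weights are at most the length of $\ell$. Hence $\sum_\ell\|z_h\|_\ell^2\le Ch\|\mathbf z\|^2$. By duality,

$$
\|\mathbf F(v_h)\|^2\le Ch\sum_\ell\|[\partial_{\mathbf n}v_h]\|_\ell^2\qquad(v_h\in\mathcal V_{h,N}).
$$

The polynomial trace inequality $\|q\|_\ell^2\le CN^2h^{-1}\|q\|_K^2$ [19] now gives the first claim.

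For data without oscillation, the efficiency estimate of Melenk and Wohlmuth [14, Theorem 3.6], with $\varepsilon=1/2$, gives

$$
\frac hN\sum_\ell\|[\partial_{\mathbf n}u_h]\|_\ell^2\le CN^3\|u-u_h\|_E^2 .
$$

Thus $\|\mathbf F(u_h)\|\le CN^2\|u-u_h\|_E$. The second claim follows from the first and Galerkin orthogonality. ∎

## Appendix B. Analytic continuation of the GLL points

The proof below combines the Liouville–Green method [16] with Hermite's formula for the interpolation error.

**Lemma B.1.** *Let $0<\rho<1$. For large $N$ there are holomorphic functions $g_N$ on $|r|<\rho$, real at real points, with $g_N(r_j)=t_j$ whenever $|r_j|<\rho$. They converge uniformly to $\sin(\pi r/2)$. Moreover, $I_N(r)\to\sin(\pi r/2)$ uniformly on a complex neighborhood of $0$.*

*Proof.* Choose $\pi\rho/2<R'<R<\pi/2$ and put $N'=N+\frac12$. Let $P_N$ be the Legendre polynomial. By [21, (4.7.11)], the function $Y(\varphi)=(\cos\varphi)^{3/2}P_N'(\sin\varphi)$ solves

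$$
Y''+N'^2Y=qY,\qquad q(\varphi)=\frac3{4\cos^2\varphi}.
$$

Its zeros in $(-\pi/2,\pi/2)$ are $\varphi_j=\arcsin t_j$, $0<j<N$.

Let $e^{\mathrm iN'\varphi}z(\varphi)$ be the solution with $z(\mathrm iR)=1$ and $z'(\mathrm iR)=0$. Then

$$
z(\varphi)=1+\frac1{2\mathrm iN'}\int_{\mathrm iR}^\varphi\big(1-e^{2\mathrm iN'(s-\varphi)}\big)\,q(s)z(s)\,ds .
$$

For $|\varphi|\le R$, the exponential has modulus at most $1$ along the straight segment. Hence $z=1+O(1/N)$ on this disk. The holomorphic function

$$
\vartheta(\varphi)=N'\varphi+\frac1{2\mathrm i}\Big(\log z(\varphi)-\overline{\log z(\bar\varphi)}\Big)
$$

is the argument of this solution on the real axis, and it is increasing on $[-R',R']$. There, $Y$ is a multiple of $|z|\sin(\vartheta-\vartheta_0)$ for some constant $\vartheta_0$. So $\vartheta$ increases by $\pi$ between consecutive zeros of $Y$.

Let $j_0=\lceil N/2\rceil$. By symmetry, $\varphi_{j_0}$ is the least nonnegative zero, so $\varphi_{j_0}=O(1/N)$. The function

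$$
\mathcal R(\varphi)=r_{j_0}+\frac2{\pi N}\big(\vartheta(\varphi)-\vartheta(\varphi_{j_0})\big)=\frac{2\varphi}\pi+O(1/N)
$$

takes the value $r_j$ in $[-R',R']$ exactly at $\varphi_j$. By Rouché's theorem, $\mathcal R(\varphi)=r$ has a unique solution in $|\varphi|<R'$ for each $|r|<\rho$. This solution is holomorphic in $r$ and real for real $r$. We set $g_N=\sin\circ\,\mathcal R^{-1}$.

For the last claim, take $\rho=3/4$ and let $\Pi(s)=\prod_{j=0}^N(s-r_j)$. Choose $\rho_N\in[1/3,1/2]$ midway between two consecutive points $r_j$. For $|r|<1/4$, the residue theorem gives

$$
g_N(r)-I_N(r)=\frac1{2\pi\mathrm i}\oint_{|s|=\rho_N}\frac{\Pi(r)\,g_N(s)}{\Pi(s)\,(s-r)}\,ds-\sum_{|r_j|>\rho_N}\frac{\Pi(r)\,t_j}{\Pi'(r_j)\,(r-r_j)} .
$$

The potential $V(s)=\frac12\int_0^1\log|s^2-t^2|\,dt$ is continuous and satisfies $V(s)\ge V(|s|)$. It is strictly increasing on $[0,1]$. Comparing sums with integrals gives, uniformly,

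$$
\frac{\log|\Pi(r)|}N\le V(r)+o(1),\qquad \frac{\log|\Pi(s)|}N=V(s)+o(1),\qquad \frac{\log|\Pi'(r_j)|}N=V(r_j)+o(1).
$$

The middle relation holds on the circle $|s|=\rho_N$ because its distance from the grid is $1/N$. Both terms in the error formula are therefore exponentially small on any disk about $0$ of radius less than $1/4$ on which $V<V(1/4)$. ∎
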